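# All Minimum Cuts in Randomized Logarithmic Time on an EREW PRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a Monte Carlo algorithm that finds every minimum cut of a weighted undirected graph in $O(\log n)$ time on a PRAM with neither concurrent reads nor concurrent writes. Its output is the cactus representation. For $n$ vertices, $m$ edges and word-size integer weights, the work is $O(\min\{n^2,\ m\sqrt{\log n}+n^{1+\epsilon}\})$ for any fixed $\epsilon>0$. The time is optimal, and on dense graphs so is the work. A variant uses near-linear work on every graph and runs in $O(\log n\log\log n)$ time. Published parallel algorithms with comparable work have depth $O(\log^3 n)$, use concurrent reads, and return one cut.

The method also lists all cuts within any constant factor $\alpha$ of the minimum in $\tilde O(m+N)$ sequential time. Here $N$ counts the cuts within the slightly larger factor $(1+1/\log n)\alpha$.

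## 1 Introduction

### 1.1 The Problem

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices, $m$ edges, no parallel edges, and positive integer weights. A nonempty set $S\subsetneq V$ defines a *cut*. Its *value* $w(S)$ is the total weight of the edges leaving $S$. We want the least value $\lambda$ and all the cuts that attain it.

There can be $\binom n2$ such cuts, so the usual output is their *cactus representation* [DKL76]. This is a connected graph of size $O(n)$ in which each edge lies on at most one cycle, together with a map from $V$ to its nodes. The minimum cuts are exactly the partitions of $V$ obtained by deleting a bridge or two edges of one cycle.

We use the randomized exclusive-read exclusive-write (EREW) PRAM. A word has at least $\log n$ bits and can hold the total weight. Word arithmetic and drawing a random word take unit time. The input is an array of adjacency lists with the two copies of each edge linked. "With high probability" means with probability $1-n^{-\Omega(1)}$, for any desired constant exponent. The notation $\tilde O$ hides factors polylogarithmic in $n$.

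### 1.2 Applications

Several uses of minimum cuts need more than one of them. Raising the connectivity of a network means adding an edge across every minimum cut. Reliability estimates and cutting plane methods also use the approximately minimum cuts. Karger and Stein [KS96] discuss these applications.

### 1.3 History

#### 1.3.1 Sequential algorithms

The Recursive Contraction Algorithm of Karger and Stein [KS96] finds all minimum cuts in $O(n^2\log^3n)$ time. Karger [Kar00] found one minimum cut in $O(m\log^3n)$ time by packing spanning trees, and this approach was sped up in [GMW20, MN20, GMW21]. Deterministic linear time has recently been reached by Gholami, Hajiaghayi and Mittal [GHM26] for one cut, and by Sun [Sun26] for the cactus.

Karger and Stein list the cuts of value at most $\alpha\lambda$ in $\tilde O(n^{2\alpha})$ time. Tree packing lowers the number of candidates to $\tilde O(n^{\lfloor2\alpha\rfloor})$ [Kar00]. Neither bound improves when the graph has few such cuts. Flow methods list cuts by increasing value [VY92], at the price of flow computations for every cut.

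#### 1.3.2 Parallel algorithms

Karger and Stein find all minimum cuts in $\mathcal{RNC}$ with $n^2$ processors, and the cactus with $n^4$. For unweighted graphs they also reach $O(\log n)$ EREW time, using $m^2n^2\log n$ processors. Later algorithms reduced the work to near-linear, as shown in Figure 1. They pack trees through a sequence of dependent spanning tree computations, and their depth bounds allow concurrent reads.

| | time or depth | work | output |
|---|---|---|---|
| [KS96] | polylogarithmic | $\tilde O(n^2)$ | all minimum cuts |
| [KS96], unweighted | $\log n$, EREW | $\tilde O(m^2n^2)$ | all minimum cuts |
| [GG18] | $\log^3n$ | $m\log^4n$ | one cut |
| [AB21] | $\log^3n$ | $m\log^2n$ | one cut |
| [LMN21] | $\log^3n$ | $m\log n+n^{1+\epsilon}$ | one cut |
| this paper | $\log n$, EREW | $\min\{n^2,\ m\sqrt{\log n}+n^{1+\epsilon}\}$ | cactus |
| this paper | $\log n\log\log n$, EREW | $m\log^{3/2}n+\tilde O(n)$ | cactus |

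*Figure 1: Randomized parallel bounds*

### 1.4 Our Contribution

**Theorem 1.1** *Fix $\epsilon>0$. With high probability, an EREW PRAM can compute $\lambda$ and the cactus of all minimum cuts within each of the following bounds:*

*(a) $O(\log n)$ time and $O(m\sqrt{\log n}+n^{1+\epsilon})$ work;*

*(b) $O(\log n)$ time and $O(n^2)$ work;*

*(c) $O(\log n\log\log n)$ time and $O(m\log^{3/2}n)+\tilde O(n)$ work.*

As functions of $n$, both bounds in (b) are optimal. The minimum cut of a path with weights 1 and 2 reveals the OR of $n-1$ bits. This takes $\Omega(\log n)$ time without concurrent writes, even with randomization and unlimited processors [CDR86, DKR94]. For the work, join two heavy cliques by a complete bipartite graph of unit edges. Detecting whether one of those edges has weight 2 takes $\Omega(n^2)$ probes.

Parts (a) and (c) are counterparts for minimum cuts of the EREW connectivity bounds of Karger, Nisan and Parnas [KNP99]. Our second result extends to approximately minimum cuts and also gives a sequential improvement.

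**Theorem 1.2** *Fix $\alpha\ge1$ and $\epsilon>0$, and let $N$ be the number of cuts of value at most $(1+1/\log n)\alpha\lambda$. With high probability, the cuts of value at most $\alpha\lambda$ can be listed in $\tilde O(m+N)$ sequential time, or in $O(\log n)$ EREW time with $O(m\sqrt{\log n}+(n+N)n^\epsilon)$ work. Each cut is reported once, with its value, as $O(\log^2n)$ intervals of a common vertex order.*

We use contraction and pack no trees. Ordinary contraction by a factor $L$ preserves a minimum cut with probability about $L^{-2}$, which is the source of the quadratic bound in [KS96]. We aim instead to preserve a *proxy*: the cheapest cut that splits a random set of terminals in the same way. A proxy can be made to survive with probability $L^{-1/3}$. The graph therefore shrinks even if we retain every edge that survives any of $\sqrt L$ trials. We then recover the original cuts from their proxies.

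The exponents hidden in our polylogarithmic factors are large, and we make no claim of practicality.

### 1.5 Related Work

Closest in spirit are the sequential algorithms of [GHM26, Sun26]. They also move a cut so that it survives a contraction and recover it afterwards. Sun contracts the common refinement of several partitions, as we do. Both obtain their contractions from families of forests built with edge prices. Ours come from independent random trials, and this is what makes them fast in parallel.

Preserving small terminal cuts by contraction is the subject of [CDK+21]. Local cuts are enumerated by random contraction in [NS23]. The near-cyclic structure of crossing near-minimum cuts goes back to Benczúr [Ben95]. We also use Karger's skeletons [Kar99], the cut labels of Pritchard and Thurimella [PT11], and the combination of Monge matrices with range sums from [MN20, GMW21].

### 1.6 Presentation Overview

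Section 2 collects tools, and Section 3 replaces $G$ by a sparse unweighted sample. Section 4 contracts this sample. Section 5 undoes the contractions and produces chains of vertex sets that capture every minimum cut. Sections 6 and 7 extract $\lambda$ and the cactus from the chains. Section 8 proves Theorem 1.2.

## 2 Preliminaries

We assume that $n$ is large. We describe random choices as exact; rounding their probabilities to $O(\log n)$ bits adds only a polynomially small error probability.

### 2.1 Cuts

Write $\partial S$ for the set of edges leaving $S$, and identify a cut with this edge set. When working with edge sets we also admit the *empty cut* $\partial\emptyset$. Then $\partial S\triangle\partial S'=\partial(S\triangle S')$. The cuts of a contraction $J/F$ are the cuts of $J$ that avoid $F$. We regard vertex sets of $J/F$ as vertex sets of $J$.

Two sets *cross* if they and their complements have four nonempty intersections. Two sets that contain $u$, omit $v$ and do not cross are nested. In a $k$-edge-connected multigraph, adding up the boundaries of the parts gives two facts.

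- **(F1)** If a proper subset $Y$ is split into two nonempty parts, at least $k-|\partial Y|/2$ edges join them.
- **(F2)** If $S$ and $S'$ cross, then $|\partial S|+|\partial S'|+|\partial(S\triangle S')|\ge4k$.

**Lemma 2.1** ([KS96, Section 8]) *Fix an integer $\beta\ge1$. A connected graph on $\nu$ vertices has $O(\nu^{2\beta})$ cuts within a factor $\beta$ of the minimum. Each survives random contraction to $2\beta$ vertices with probability $\Omega(\nu^{-2\beta})$.*

This count and the Chernoff bound give Karger's sampling theorem.

**Lemma 2.2** ([Kar99]) *Build a multigraph on at most $n$ vertices by independent choices, each adding at most one edge. If every nonempty cut has expected size at least $\eta^{-2}\log^2n$, where $0<\eta<1$, then with high probability all cuts are within a factor $1\pm\eta$ of their expectations.*

Part (b) of the next lemma is the sampling argument of [KKT95].

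**Lemma 2.3** *In a connected multigraph on $\nu$ vertices, keep each edge $e$ independently with probability $\min(1,x_e)$.*

*(a) If $\sum_{e\in C}x_e\ge k$ for every nonempty cut $C$, the expected number of components is at most $1+\nu e^{-k/2}$.*

*(b) The expected sum of $x_e$ over edges joining different components is at most $\nu$.*

**Proof:** For (a), let $e$ arrive at an exponential time of rate $x_e$. It arrives by time 1 with probability at most $\min(1,x_e)$. While there are $r\ge2$ components, merges occur at rate at least $rk/2$. Hence $E[r-1]$ decays exponentially at rate at least $k/2$.

For (b), reveal the edges in turn. An edge that joins two components at its turn merges them with probability $\min(1,x_e)$, and there are fewer than $\nu$ merges. Every edge between final components was such an edge and has $x_e<1$. □

The *trace* of $S$ on $P$ is $S\cap P$. We count traces by splitting off, in the manner of [FHHP19].

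**Lemma 2.4** *Fix an integer $\beta\ge1$. Let $P\neq\emptyset$ be a set of vertices of a $k$-edge-connected multigraph, $k\ge1$. The sets $S$ with $|\partial S|\le\beta k$ have $O(|P|^{2\beta})$ distinct traces on $P$.*

**Proof:** We use Lovász's theorem [Lov79]. Suppose that $v$ has even degree and that every two other vertices are $k'$-edge-connected, with $k'\ge2$. Then the edges at $v$ can be paired, and each pair $uv,vu'$ replaced by $uu'$, preserving this connectivity.

Assume $|P|\ge2$. Double all edges and eliminate the vertices outside $P$ in this way. No cut grows. We obtain a $2k$-edge-connected graph on $P$ in which each of our traces has at most $2\beta k$ boundary edges. Now apply Lemma 2.1. □

### 2.2 Parallel Primitives

A *round* is $O(\log n)$ EREW steps. On inputs of size $n^{O(1)}$, each of the following takes one round with linearly many processors: sorting, one step of concurrent memory access, list ranking, Euler tour computations [JáJ92], and minimum spanning forests and components [CHL01]. We test small edge sets for equality using random $O(\log n)$-bit fingerprints.

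For steps that touch every edge of $G$ we need sharper work bounds. Prefix sums and merging take one round and linear work. With high probability, so do minimum spanning forests [PR02]. Sorting $k$ integers of $O(\log n)$ bits takes one round and $O(k\sqrt{\log n})$ work [HS02].

The algorithm has a parameter $b$. In the *fast setting*, $b=\lceil n^\delta\rceil$ for a small constant $\delta>0$. In the *lean setting*, $b=\lceil\log n\rceil$. Exponents written $b^{O(1)}$ never depend on $\delta$.

**Lemma 2.5** *Consider $k$ weighted points and $Q$ axis-parallel boxes in $\{0,\dots,n\}^r$, for constant $r$. In $O(1)$ rounds and $\tilde O(k+Q)$ work we can find the weight in each box, and list the points of each box that contains polylogarithmically many. For $r=2$ the weights can also be found with $O((k+Qb)\log_bn\sqrt{\log n})$ work.*

**Proof:** Divide each of the first $r-1$ axes into aligned blocks of lengths $1,b,b^2,\dots$. Copy each point to every product of blocks that contains it. Split each box into products of blocks, each paired with an interval of the last axis. Sort the copies and the interval ends by product and then by last coordinate. The points of each piece are now consecutive, so prefix sums finish the task. This gives the second bound. For the first, use 2 in place of $b$. □

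## 3 Passing to a Skeleton

Fix an integer $\kappa\ge2$. Until Section 8 we need only $\kappa=2$. Put
$$\rho=\log^a n,\qquad c=\lceil\rho^4\rceil,\qquad\sigma=c/\rho,$$
where the constant $a\ge3$ is chosen in Section 5.1.

**Definition 3.1** *A* skeleton *is an unweighted multigraph $H$ whose vertices are the classes of a partition of $V$ and whose edges are copies of edges of $G$. It is* good *if no cut of value at most $\kappa\lambda$ splits a class, and every union $S$ of classes satisfies*
$$c\,w(S)/\lambda\ \le\ |\partial_HS|\ \le\ (c+\sigma)\,w(S)/\lambda .$$

A good skeleton is $c$-edge-connected, and each minimum cut of $G$ has at most $c+\sigma$ edges in it. Given an order $\pi$ of $V$, call a set *short* if it is a union of $O(\log^2n)$ intervals of $\pi$. We store short sets by their intervals.

**Lemma 3.2** *In $O(1)$ rounds and $O(m\log_bn)+nb^{O(1)}$ work we can construct an order $\pi$ and polylogarithmically many skeletons, each with at most $2cnb^9$ edges. With high probability one skeleton is good, and every $S$ with $w(S)\le\kappa\lambda$ is short.*

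**Proof:** Perform $\Theta(\log_bn)$ independent trials. In each, give every edge a *clock*: a uniform number in $[0,1]$ divided by the edge's weight. Compute a minimum spanning tree for the clocks. Let $\tau$ be the largest clock in any of the trees. By Lemma 2.3(a), $\tau\le\log^2n/\lambda\le b^2/\lambda$ with high probability.

Fix a cut of value at most $\kappa\lambda$. A trial has the following two properties with probability at least $1-(\kappa+1)/b$, the second by Lemma 2.3(b) and Markov's inequality.

- No edge of the cut has clock at most $1/(b\lambda)$.
- The components formed by clocks at most $1/(b^4\lambda)$ have total weight at most $nb^5\lambda$ between them.

By Lemma 2.1, with high probability every such cut has a trial with both properties. In particular $\tau>1/(b\lambda)$. Thus $\tau/b^3$ lies between $1/(b^4\lambda)$ and $1/(b\lambda)$.

In each trial, form the components of the edges with clock at most $\tau/b^3$. Mark the edges between them, provided that their total weight is at most $nb^7/\tau$. This threshold lies between $nb^5\lambda$ and $nb^8\lambda$. Contract all edges that are never marked. Every cut of value at most $\kappa\lambda$ survives, and the remaining weight $W$ is at most $nb^9\lambda$.

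Let $\eta=1/(8\rho)$. For each $M\le2cnb^9$ of the form $\lceil(1+\eta)^i\rceil$, form a skeleton by drawing $M$ remaining edges independently in proportion to their weights. All draws are made together, by merging sorted random numbers with the prefix sums of the weights. Some $M$ satisfies
$$c+\sigma/4\le M\lambda/W\le c+3\sigma/4,$$
and its skeleton is good with high probability by Lemma 2.2.

Let $\pi$ be a preorder of the first tree. By the Chernoff bound and Lemma 2.1, every cut of value at most $\kappa\lambda$ has $O(\log^2n)$ edges with clock at most $\log^2n/\lambda$. It therefore contains $O(\log^2n)$ tree edges. One of its sides is the symmetric difference of the subtrees below those edges, and each subtree is an interval. □

We will find cuts as edge sets of a skeleton, and must convert them to short sets and evaluate them.

**Lemma 3.3** *Let $H'$ be a connected spanning subgraph of a good skeleton. Suppose $Q$ cuts of $H'$ are given, each with $O(c)$ edges and with value at most $\kappa\lambda$ in $G$. Their sides can be written as short sets in $O(1)$ rounds and $(n+Q)b^{O(1)}$ work.*

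**Proof:** Take a spanning tree of $H'$, and give each vertex of $G$ the preorder number of its class. As above, each side is a union of $O(c)$ intervals of these numbers. Make a two-dimensional point from the numbers of each pair of vertices consecutive in $\pi$. The pairs separated by a cut are the points in $O(c^2)$ boxes. There are $O(\log^2n)$ such pairs, and Lemma 2.5 lists them. □

**Lemma 3.4** *The values $w(S)$ of $Q$ short sets can be computed in $O(1)$ rounds. The work is $Qb^{O(1)}$ plus either $O(m\log_bn\sqrt{\log n})$ or $O(n^2)$.*

**Proof:** Regard each edge $uv$ as two weighted points $(\pi(u),\pi(v))$ and $(\pi(v),\pi(u))$. Then $w(S)$ is the weight in $O(\log^4n)$ boxes. Either apply Lemma 2.5, or compute all two-dimensional prefix sums of the $n\times n$ weight matrix. In the latter case only the requests need sorting to avoid concurrent reads. □

## 4 Contracting Toward Terminals

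Let $J$ be a $c$-edge-connected multigraph with at most $n$ vertices and $M\le n^{O(1)}$ edges. Call a cut *small* if it has at most $\kappa c$ edges. Put $A=80\kappa$. Let $L$ satisfy $c^{a_0}\le L\le n^{O(1)}$, where $a_0$ is a sufficiently large constant. The constant $a_0$, and all exponents written $c^{O(1)}$ or $L^{O(1)}$, depend only on $\kappa$.

### 4.1 Local Sets

Call a vertex set *connected* if it induces a connected subgraph. Call it *strong* if it is a single vertex or induces a $c/4$-edge-connected subgraph.

**Lemma 4.1** *A nonempty proper subset $Z$ with $|\partial Z|\le\beta c$ can be partitioned into fewer than $2\beta$ strong sets, each with at most $2\beta c$ boundary edges.*

**Proof:** Repeatedly split a part along an internal cut of fewer than $c/4$ edges. With $r$ parts, the boundary sizes sum to at least $rc$ and at most $\beta c+(r-1)c/2$. So $r<2\beta$, and the sum is below $2\beta c$. □

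**Lemma 4.2** *Fix $\beta$, and let $c\le\ell\le n^{O(1)}$. Keep each edge independently with probability $q=16\ln\ell/c$. A connected proper subset $Z$ with $|Z|\le\ell$ and $|\partial Z|\le\beta c$ is a component of the sample with probability at least $\ell^{-O(1)}$. Consequently each vertex lies in $\ell^{O(1)}$ such sets. The exponents depend only on $\beta$.*

**Proof:** Partition $Z$ by Lemma 4.1, and fix fewer than $2\beta$ edges that connect the parts. By Lemma 2.3(a), each part is connected in the sample with probability at least $1-1/\ell$. The fixed edges are all kept with probability at least $c^{-2\beta}$. Since $q\le1/2$, no boundary edge is kept with probability at least $e^{-2q\beta c}=\ell^{-32\beta}$. These events concern disjoint sets of edges, so they are independent. The count follows because a vertex lies in only one component. □

If $M>L^2$, draw $\lceil M/L^2\rceil$ edges independently and uniformly, and let the set $T$ of *terminals* consist of their endpoints. If $M\le L^2$, let $T$ be a single vertex.

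**Definition 4.3** *A* local set *is a nonempty connected set $Z$ with $Z\cap T=\emptyset$ and $|\partial Z|\le2Ac$.*

**Lemma 4.4** *With high probability, the degrees in each local set sum to at most $L^3$, each vertex lies in $L^{O(1)}$ local sets, and all local sets can be listed in $O(1)$ rounds with $ML^{O(1)}$ work.*

**Proof:** The first claim is trivial if $M\le L^2$. Otherwise a set with degree sum above $L^3$ avoids $T$ with probability at most $e^{-L/2}$. By Lemma 2.1, only $n^{O(1)}$ sets have at most $2Ac$ boundary edges, so a union bound applies. For the other claims, use Lemma 4.2 with $\ell=L^3$ and examine the components of $L^{O(1)}$ independent samples. □

### 4.2 Proxies

Give the $i$th edge the *cost* $1+2^{-i}$. Distinct edge sets then have distinct costs, and a set with fewer edges is cheaper. Comparing costs means comparing sizes and breaking ties lexicographically.

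The *proxy* of a small cut $C=\partial S$ is the cheapest cut $C'=\partial S'$ with $S'\cap T=S\cap T$. It is small. It may be empty, and it is always empty when $|T|=1$. To *flip* a set $Z$ in a cut $K$ is to replace $K$ by $K\triangle\partial Z$.

**Lemma 4.5** *Every local set $Z$ has $|\partial Z\setminus C'|\ge c/2$. Moreover, $C$ is obtained from $C'$ by flipping at most $2\kappa$ local sets in turn, and no flip decreases the number of edges.*

**Proof:** Flipping a set without terminals preserves the trace on $T$. Hence $|C'\triangle\partial Z|\ge|C'|$, so at least half of $\partial Z$ lies outside $C'$.

The set $S\triangle S'$ has no terminals and at most $2\kappa c$ boundary edges. Its connected components have disjoint boundaries of size at least $c$. So they are local, and there are at most $2\kappa$ of them. By disjointness, each flip changes the size by the same amount as it would if applied to $C'$ itself. That amount is nonnegative. □

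Let $Y$ be a strong local set. Its *ports* are its vertices incident to $\partial Y$. For each trace on the ports, consider the cheapest cut of $J[Y]$, possibly empty, with that trace. If this cut is small, say that $Y$ *protects* its edges.

Let $F_0$ be the set of edges that lie inside some strong local set and are not protected by that set. Call a local set $Z$ *exposed* if $|\partial Z|\le Ac$ and $\partial Z\cap F_0=\emptyset$.

**Lemma 4.6** *No proxy contains an edge of $F_0$, and each vertex lies in $c^{O(1)}$ exposed sets. With high probability, $F_0$ can be computed in $O(1)$ rounds with $ML^{O(1)}$ work.*

**Proof:** Let $\partial S'$ be a proxy and $Y$ a strong local set. Changing $S'$ on the non-ports of $Y$ affects neither the terminals nor any edge outside $J[Y]$. So the restriction of $\partial S'$ to $J[Y]$ is the cheapest cut with its trace on the ports. It is small, so $Y$ protects all its edges. As this holds for every $Y$, the proxy avoids $F_0$.

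The set $Y$ has $O(c)$ ports. By Lemma 2.4 applied to $J[Y]$, it protects $c^{O(1)}$ edges. Being connected, it therefore meets $c^{O(1)}$ vertices of $J/F_0$. By Lemma 4.1, an exposed set is a union of fewer than $2A$ strong local sets. Its boundary avoids $F_0$, so it is a connected set of $c^{O(1)}$ vertices of $J/F_0$. Lemma 4.2, applied to $J/F_0$ with $\ell=c^{O(1)}$, gives the count.

To compute $F_0$, run random contraction to $8\kappa$ vertices on $J[Y]$, independently $L^{O(1)}$ times for every local set $Y$. Each run is a minimum spanning tree computation with random ranks. After each run, try all bipartitions of the remaining vertices. By Lemma 2.1 this finds all cuts within a factor $4\kappa$ of the minimum in $J[Y]$. We learn whether $Y$ is strong, and if it is we have all its small cuts. Comparing all pairs selects the cheapest for each trace. □

### 4.3 The Shrinking Procedure

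The exposed sets are what would make random contraction slow. We contract one boundary edge of each. This is unlikely to harm a proxy, because few exposed sets touch it. After that, a low sampling rate suffices. Figure 2 gives the procedure.

> **Procedure Shrink**$(J,L)$, for $M>L^2$
>
> 1. Choose $T$, list the local sets, and compute $F_0$. Let $p=\ln L/(20\kappa c)$.
> 2. Perform $\lfloor\sqrt L\rfloor$ independent trials in parallel:
>    - Give the edges uniform ranks in $[0,1]$. Let $F_1$ contain the boundary edge of least rank of each exposed set.
>    - Let $F_2$ and $F_3$ be independent samples of the edges, each at rate $p$.
>    - If at most $M/L$ edges join different components of $F_0\cup F_1\cup F_2\cup F_3$, mark those edges.
> 3. Contract every unmarked edge and return the result.

*Figure 2: One level of contraction*

**Theorem 4.7** *Shrink returns a graph with at most $M/\sqrt L$ edges. With high probability it takes $O(1)$ rounds and $ML^{O(1)}$ work, and the proxy of every small cut is a cut of the returned graph.*

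**Proof:** The edge bound is immediate, and the cost follows from Lemmas 4.4 and 4.6. Fix $T$, a proxy $C'$, and one trial.

We first bound the chance that the trial avoids $C'$. Consider three independent events: $F_2$ avoids $C'$, $F_3$ avoids $C'$, and all ranks in $C'$ exceed $p$. Each has probability at least $(1-p)^{\kappa c}\ge L^{-1/10}$.

By Lemma 4.6, only $c^{O(1)}$ exposed sets have a boundary edge in $C'$. By Lemma 4.5, each has at least $c/2$ boundary edges outside $C'$. The chance that one of these sets has no such edge of rank at most $p$ is at most
$$c^{O(1)}e^{-pc/2}=c^{O(1)}L^{-1/(40\kappa)}\le1/2,$$
by the choice of $a_0$. This event is independent of the other three. Hence all four sets $F_i$ avoid $C'$ with probability at least $L^{-3/10}/2$.

We next bound the number of edges that remain. Contract $F_0\cup F_1$ and merge all vertices containing terminals. We claim that every nonempty cut of the result has more than $Ac$ edges. Otherwise take the side without terminals, and a connected component $Z$ of that side in $J$. Then $Z$ is exposed and $\partial Z$ avoids $F_1$, which is impossible.

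By Lemma 2.3(a), the expected number of components of $F_0\cup F_1\cup F_2$ is therefore at most
$$|T|+Me^{-pAc/2}\le5M/L^2 .$$
By Lemma 2.3(b), adding $F_3$ leaves at most $5M/(pL^2)\le5cM/L^2$ edges between components in expectation. More than $M/L$ remain with probability at most $5c/L$.

So the trial marks all of $C'$ with probability at least $L^{-3/10}/2-5c/L\ge L^{-1/3}$. All trials fail with probability $e^{-\Omega(L^{1/6})}$, and there are only $n^{O(1)}$ small cuts. □

Now let $H_0=H$ be a good skeleton, and let $L_0\le L_1\le\cdots$ be admissible values of $L$. Write $M_i$ for the number of edges of $H_i$, and put $H_{i+1}=\text{Shrink}(H_i,L_i)$. Stop at the first level $d$ with $M_d\le L_d^2$. There we use a single terminal and only list the local sets.

We undo these levels in $h=2\kappa(d+1)$ *steps*. The first $2\kappa$ steps belong to level $d$, the next $2\kappa$ to level $d-1$, and so on.

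**Corollary 4.8** *With high probability, every small cut $C$ of $H$ has a sequence $\emptyset=C_0,C_1,\dots,C_h=C$ of nondecreasing sizes with $C_t=C_{t-1}\triangle\partial Z_t$. Each $Z_t$ is empty or is a local set of the level of step $t$.*

**Proof:** Take the proxy of $C$ in $H_0$, the proxy of that cut in $H_1$, and so on. The proxy at level $d$ is empty. Apply Lemma 4.5 at each level. □

## 5 Undoing the Contractions

Following Corollary 4.8 directly would list all cuts with at most $c+\sigma$ edges, and there may be quadratically many. On a cycle, however, the quadratically many minimum cuts are pairs drawn from linearly many edges. We show that something similar holds in general. We discard most cuts, and each discarded cut is nearly the union of two recorded halves.

### 5.1 Expanding and Pruning

Put $\theta_t=16^t\sigma$. We keep a list $\mathcal K$ of cuts, initially $\{\emptyset\}$, and a list $\mathcal R$ of edge sets, initially empty. Steps $t=1,\dots,h$ run the procedure of Figure 3. Nothing is ever removed from either list. After step $t$, every member of $\mathcal K$ is a cut of the current level with at most $c+\theta_t$ edges.

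> **Procedure Expand**$(t)$, where step $t$ belongs to level $i$
>
> 1. Find all pairs $(K,D)$ such that $K\in\mathcal K$, $D$ is the boundary of a local set of $H_i$, and $0<|K\triangle D|\le c+\theta_t$.
> 2. For each pair, add $K\cap D$, $K\setminus D$ and $D\setminus K$ to $\mathcal R$. Put the cut $K\triangle D$ into the *group* of the set $B=D\setminus K$.
> 3. In the group of each $B$, remove duplicates and fix an edge $uv\in B$. Sort the cuts by the number of vertices of $H$ on the side of $u$.
> 4. Let $s=\lceil L_i^4\rceil$. Add the first $2s$ and the last $2s$ cuts of each group to $\mathcal K$.

*Figure 3: One step of expansion*

We will arrange that
$$\theta_h\le c/\log^3n.\tag{1}$$
Then $B$ is nonempty, since otherwise $K\triangle D$ would be a nonempty cut with fewer than $c$ edges.

**Lemma 5.1** *There is a constant $g\ge1$, independent of $a$ and $\delta$, such that a step at level $i$ takes $O(1)$ rounds and $(M_i+|\mathcal K|)L_i^g$ work, and adds at most $M_iL_i^g$ cuts to $\mathcal K$.*

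**Proof:** A nonempty $K$ can be paired only with a $D$ that shares an edge with it. By Lemma 4.4 there are $L_i^{O(1)}$ of these. The empty cut has $M_iL_i^{O(1)}$ partners. Side sizes are read from the preorder intervals of a fixed spanning tree of $H$, with $c^{O(1)}$ work per cut.

For fixed $D$, the set $B=D\cap(K\triangle D)$ is determined by the trace of a side of $K\triangle D$ on the endpoints of $D$. By Lemma 2.4 there are $c^{O(1)}$ possibilities. Hence there are $M_iL_i^{O(1)}$ groups, and each contributes at most $4s$ cuts. □

We can now fix the parameters. Let
$$L_0=(bc)^{a_0},\qquad L_{i+1}=L_i^{1+1/(4g)}.$$
The contraction continues past level $i$ only if $L_i^2<M_0\le n^{11}$. So $h=O(1)$ in the fast setting. In both settings $h=O(\log\log n)$, with a constant independent of $a$ and $\delta$. We may therefore choose $a$ so that (1) holds.

Since $M_{i+1}\le M_i/\sqrt{L_i}$, the quantity $M_iL_i^{2g}$ never increases with $i$. At level $i$ we have $|\mathcal K|\le1+2\kappa\sum_{j\ge i}M_jL_j^g$, and $L_i\le L_j$ for $j\ge i$. So each step costs $O(hM_0L_0^{2g})$. We take $g$ large enough to cover the cost of Shrink as well. All the contractions and expansions together then take $O(h)$ rounds and $nb^{O(1)}$ work.

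### 5.2 Discarded Cuts Have Two Halves

**Lemma 5.2** *Assume the conclusions of Lemma 4.4 and Corollary 4.8. Let $C$ be a cut of $H$ with $|C|\le c+\sigma$. After step $h$, either $C\in\mathcal K$, or there are $R^+,R^-\in\mathcal R$ with*
$$|R^\pm|\le c/2+4\theta_h,\qquad|C\triangle R^+\triangle R^-|\le7\theta_h .$$

**Proof:** Take the sequence of Corollary 4.8. All its cuts have at most $c+\sigma$ edges. Suppose $C\notin\mathcal K$, and let $j$ be the first index such that $C_j\notin\mathcal K$ after step $j$. Let $i$ be the level of that step.

*A set that crosses all later cuts.* The cut $C_j$ was put into the group of $B=\partial Z_j\setminus C_{j-1}$ and was discarded. Since $|C_j|\ge|C_{j-1}|$, we have $|B|\ge c/2$. Any two cuts in the group contain $B$, so their symmetric difference has at most $c+2\theta_j$ edges. By (F2) they do not cross. Their sides containing $u$ thus form a chain $S_1\subsetneq\dots\subsetneq S_k$, and $C_j=\partial S_r$ with $2s<r\le k-2s$.

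Let $X=S_{k-s}\setminus S_s$. Then $|\partial X|\le c+2\theta_j$. Put $U_j=S_r$ and $U_t=U_{t-1}\triangle Z_t$ for $t>j$, so that $C_t=\partial U_t$. Each of the four intersections determined by $X$ and $U_j$ contains at least $s$ vertices of $H_i$. The sets $Z_t$ with $t>j$ together meet at most $hL_i^3<s$ vertices of $H_i$. Hence $X$ crosses $U_t$ for every $t\ge j$.

Let $C_t^+$ be the edges of $C_t$ with both ends in $X$, and $C_t^-$ those with neither end in $X$. Applying (F1) to $X$ and to its complement gives the lower bound below. The upper bounds then follow from $|C_t|\le c+\theta_j$:
$$c/2-\theta_j\le|C_t^\pm|\le c/2+2\theta_j,\qquad|C_t\cap\partial X|\le3\theta_j.\tag{2}$$

The lemma follows from (2) and the case $t=h$ of the next claim.

*Claim.* For each $t\ge j$ and each sign, after step $t$ some cut in $\mathcal K$ is the disjoint union of two members of $\mathcal R$, one of which differs from $C_t^\pm$ in at most $2\theta_t$ edges.

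*The case $t=j$.* The edges of $B$ lead from $S_1$ to the complement of $S_k$, so $B\subseteq C_j^-$. By (2), $B$ differs from $C_j^-$ in at most $2\theta_j$ edges. Any retained cut of the group is the disjoint union of $B$ and another recorded set.

For the other sign, $C_j\setminus B$ contains $C_j^+$ and has at most $c/2+\theta_j$ edges. So it differs from $C_j^+$ in at most $2\theta_j$ edges. It equals $C_{j-1}\setminus\partial Z_j$. Both this set and $C_{j-1}\cap\partial Z_j$ were recorded, and their union $C_{j-1}$ is in $\mathcal K$.

*The case $t>j$.* We treat the sign $+$; for the other sign, replace $X$ by its complement. Write $\theta=\theta_{t-1}$ and $P=C_t^+$. By induction there is a cut $K\in\mathcal K$ with $|K|\le c+\theta$, made of recorded sets $R$ and $K\setminus R$, where $|R\triangle C_{t-1}^+|\le2\theta$. If $Z_t\cap X=\emptyset$, then $P=C_{t-1}^+$ and we are done. Otherwise let $D=\partial(Z_t\cap X)$.

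We first show that few edges of $\partial X$ touch $Z_t$. The complement of $Z_t$ is the disjoint union of $Y=U_t\cap U_{t-1}$ and the complement $Y'$ of $U_t\cup U_{t-1}$. Submodularity gives $|\partial Y|+|\partial Y'|\le2(c+\sigma)$. The vertices that are never flipped show that $X$ splits both $Y$ and $Y'$. By (F1), at least $c-\sigma$ edges of $\partial X$ lie inside $Y$ or inside $Y'$. So at most $3\theta$ edges of $\partial X$ touch $Z_t$.

The edges of $D$ inside $X$ are exactly $C_{t-1}^+\triangle P$. Its other edges are edges of $\partial X$ that touch $Z_t$. Therefore $|D|\le c+7\theta$, and
$$D=R\triangle P\triangle I\quad\text{for some }I\text{ with }|I|\le5\theta.\tag{3}$$
The set $Z_t\cap X$ is a union of vertices of the current level and has no terminals. It is connected because $|D|<2c$. Hence it is a local set.

If $K=D$, then (3) gives $K\setminus R=P\triangle I$, and $K$ itself proves the claim. Otherwise put $B'=D\setminus K$. Since $R\subseteq K$, (3) gives $B'\subseteq P\cup I$. Thus $|B'\setminus P|\le5\theta$ and $|B'|\le c/2+7\theta$. Now use the identity
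$$|K\triangle D|=|K|-|D|+2|B'|,$$
in which $|K|-|D|\le\theta$. It gives $|K\triangle D|\le c+15\theta\le c+\theta_t$, so step $t$ processes the pair $(K,D)$. Since $|K\triangle D|\ge c$, it also gives $|B'|\ge(c-\theta)/2$. Consequently
$$|B'\triangle P|=|P|-|B'|+2|B'\setminus P|\le13\theta\le2\theta_t .$$
The group of $B'$ is nonempty, and any cut retained from it proves the claim. □

### 5.3 Matching the Halves

We must pair up the halves without trying all pairs. The idea is to sample $H$ so sparsely that the error in Lemma 5.2 disappears. Two sampled halves then form an exact cut, and this is an equivalence relation.

A *chain* is a sequence $\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_k\subsetneq V$ of short sets. It *displays* the cuts with a side $S_j\setminus S_i$, for $i<j$.

**Theorem 5.3** *In $O(h)$ rounds and $O(m\log_bn)+nb^{O(1)}$ work we can construct chains of total length $nb^{O(1)}$ that, with high probability, display every minimum cut of $G$.*

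**Proof:** Process all skeletons in parallel. Abandon any run that exceeds the bounds proved for a good skeleton, and discard any output that is not a chain. It suffices to analyze a good skeleton $H$.

Each nonempty cut in $\mathcal K$ gives a chain with $k=1$. For the remaining cuts, repeat the following construction $\lceil\log^2n\rceil$ times in parallel.

Let $\mu=100\log^2n$, and form $H'$ by keeping each edge of $H$ with probability $\mu/c$. By Lemma 2.2, all cuts are within a factor $1\pm0.1$ of their expectations. In particular $H'$ is $0.9\mu$-edge-connected. Intersect each member of $\mathcal R$ with $H'$, and retain the distinct results that have at most $0.55\mu$ edges. Call two of them *equivalent* if their symmetric difference is a cut of $H'$.

We find the classes with the labels of [PT11]. Take a spanning tree of $H'$, and give each non-tree edge a random $O(\log n)$-bit string. Give each tree edge the exclusive-or of the strings on the non-tree edges of its fundamental cut; this is a subtree sum. The exclusive-or over an edge set is zero if the set is a cut, and uniformly random otherwise. Sorting by this value gives the classes with high probability.

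Distinct equivalent sets $R,R'$ satisfy $0.9\mu\le|R\triangle R'|\le1.1\mu$. Hence
$$|R|\ge0.35\mu,\qquad|R\cap R'|\le0.1\mu.\tag{4}$$
Choose a member $R_0$ of each class. By (F2) no two of the cuts $R\triangle R_0$ cross, since $3.3\mu<3.6\mu$.

For each edge $uv\in R_0$, take the members $R$ of the class that omit $uv$. The cuts $R\triangle R_0$ all separate $u$ from $v$, so their sides containing $u$ are nested. These sides have fewer than $2c$ boundary edges in $H$, and hence value at most $2\lambda$. Lemma 3.3 and a sort by size turn them into a chain. Each member of a class enters at most $\mu$ chains.

Now let $C$ be the cut of $H$ corresponding to a minimum cut of $G$, and suppose $C\notin\mathcal K$. Take $R^\pm$ from Lemma 5.2. By (1) and the Chernoff bound, with probability at least $1/2$ the sample avoids $C\triangle R^+\triangle R^-$ and keeps at most $0.55\mu$ edges of each half. The sampled halves are then equivalent, and their symmetric difference is $C\cap H'$.

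By (4), some edge of $R_0$ avoids each sampled half other than $R_0$ itself. In the chain for that edge, the halves correspond to two sets $S_i\subsetneq S_j$, where $R_0$ corresponds to $S_0$. The boundary of $S_j\setminus S_i$ in $H'$ is $C\cap H'$. Since $H'$ is connected, $S_j\setminus S_i$ is a side of $C$. With high probability some repetition succeeds for each of the $O(n^2)$ minimum cuts. □

## 6 Finding the Minimum Value

For a chain, write $f(i,j)=w(S_j\setminus S_i)$. Bisect the index range recursively. Each bisection defines a *block*: the matrix of values $f(i,j)$ with $i$ in the lower half and $j$ in the upper half. Every pair $i<j$ lies in exactly one block. The blocks of all chains have $nb^{O(1)}$ rows and columns in total.

For $i<i'<j<j'$, submodularity gives the Monge inequality
$$f(i',j)+f(i,j')\le f(i,j)+f(i',j').\tag{5}$$
Within a block, let $r(i)$ be the last column minimizing row $i$. Let $l(j)$ be the first row minimizing column $j$. By (5), both functions are nonincreasing.

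**Lemma 6.1** *With high probability, all values $r(i)$ and $l(j)$ can be found in $O(1)$ phases in the fast setting and $O(\log\log n)$ phases in the lean setting. A phase evaluates $nb^{O(1)}$ entries and uses $O(1)$ further rounds with $nb^{O(1)}$ work.*

**Proof:** By symmetry we treat only $r$. In the fast setting, suppose $r$ is known at every $b^{x+1}$th row. We find it at every $b^x$th row by searching between the answers for the two nearest known rows, using the end columns when such a row is missing. By monotonicity, this examines $O(b)$ entries per row and column of the block. There are $O(\log_bn)=O(1)$ phases.

In the lean setting we use the algorithm of Raman and Vishkin [RV94]. It finds the row optima of a $k\times k$ totally monotone matrix in $O(\log\log k)$ time with at most $k$ CRCW processors, with high probability in $k$. Pad the block to a square by repeating its last row or column. Perturb each column by a tiny constant so that ties favor later columns. Both operations preserve (5), so the matrix with its rows reversed is totally monotone. One phase simulates one CRCW step. Run $O(\log^2n)$ copies for the allotted time and take the best answer for each row. □

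The least entry found is $\lambda$, because every entry is the value of a cut and every minimum cut is displayed.

## 7 Constructing the Cactus

Call a minimum cut *uncrossed* if no other minimum cut crosses it. We first find these cuts. They form a tree, and the cycles of the cactus can be read from that tree.

### 7.1 The Uncrossed Cuts

Call a row or column of a block *tight* if its minimum is $\lambda$. For a tight row $i$, let $i^-$ and $i^+$ be the preceding and following tight rows. Evaluate all entries $(i,j)$ with
$$r(i^+)\le j\le r(i^-),$$
omitting a bound if its row does not exist. By monotonicity, the number of these entries is linear in the dimensions of the block.

Let $\mathcal F$ consist of those entries that have value $\lambda$, together with the entries $(l(j),j)$ of tight columns, over all blocks. Note that $\mathcal F$ contains $(i,r(i))$ for every tight row.

**Lemma 7.1** *The uncrossed minimum cuts are exactly the members of $\mathcal F$ that no member of $\mathcal F$ crosses.*

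**Proof:** Let $(i,j)$ display a minimum cut. If $j>r(i^-)$, it is crossed by $(i^-,r(i^-))$. If $j<r(i^+)$, it is crossed by $(i^+,r(i^+))$. So $\mathcal F$ contains every uncrossed cut.

Suppose next that a set $S$ is crossed by a minimum cut $X=S_j\setminus S_i$. As in [Sun26], write $X=X_1\cap X_2$, where $X_1$ and $X_2$ are the sets displayed by $(i,r(i))$ and $(l(j),j)$. Both meet $S$ and its complement. If neither crosses $S$, then the complement of each lies on one side of $S$. These two complements intersect, because the last set of a chain is not $V$. So their union, which is the complement of $X$, lies on one side of $S$. This is a contradiction. □

Represent each member of $\mathcal F$ by its side that omits a fixed root vertex, and remove duplicates. Then $S$ is uncrossed exactly when
$$\sum_{X\in\mathcal F}|X\cap S|\cdot|X\setminus S|\cdot|S\setminus X|=0.\tag{6}$$

The indicator of a short set, or of its complement, is a signed sum of $O(\log^2n)$ indicators of prefixes of $\pi$. Prefixes of lengths $x$ and $y$ share $\min(x,y)$ vertices. So each summand of (6) is a signed sum of terms
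$$\min(x_1,y_1)\min(x_2,y_2)\min(x_3,y_3),$$
where $x$ ranges over polylogarithmically many signed triples belonging to $X$, and $y$ over those belonging to $S$. In each of the eight orthants around $y$, the term is a product of some coordinates of $x$ and the remaining coordinates of $y$. Lemma 2.5 therefore evaluates (6) for all $S$ at once.

### 7.2 The Tree and Its Cycles

The uncrossed sides form a laminar family $\mathcal L$ of $O(n)$ sets. We build the inclusion tree of $\mathcal L\cup\{V\}$ and map each vertex to the smallest member containing it.

The depth of $S\in\mathcal L$ is the number of members of $\mathcal L$ of size at least $|S|$ that contain its first vertex. This number is a box sum over signed interval ends. So is the number of members containing one given vertex, or two. Members of equal depth are disjoint. Hence one sort by depth and position answers a batch of questions of the form "which member of depth $x$ contains $v$?" This gives all parents and the vertex map.

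The crossed cuts are described by a classical result.

**Lemma 7.2** ([Bix75, DKL76]) *For every crossed minimum cut there is a cyclically ordered partition $V_1,\dots,V_k$ of $V$, with $k\ge4$, in which the cut is a union of consecutive parts. Consecutive parts are joined by weight $\lambda/2$, and other pairs by no edges. Every minimum cut is a union of consecutive parts or has a side inside one part.*

In such a partition each part is uncrossed, while each union of between $2$ and $k-2$ consecutive parts is crossed. Number the parts so that the root is in $V_k$. Then $V\setminus V_k$ belongs to $\mathcal L$, and its children are exactly $V_1,\dots,V_{k-1}$. Call it a *ring node*. No vertex of $G$ maps to it.

Replace each ring node by a cycle with one node for each incident tree edge, in the order of the partition. The bridges of the resulting graph give the uncrossed cuts. Pairs of edges on a cycle give minimum cuts, including all the crossed ones. So this graph is the cactus. It remains to find the ring nodes and their orders.

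Call two siblings *linked* if their union has value $\lambda$. The linked children of a ring node are exactly the consecutive ones.

**Lemma 7.3** *A node $P$ is a ring node if and only if it has two linked children whose union is not $P$. Any two linked siblings are joined by an edge of the good skeleton.*

**Proof:** A ring node has such children because $k\ge4$. Conversely, their union is a minimum cut outside $\mathcal L$, so it is crossed. It is therefore a union of at least two children of some ring node $P'$. The smallest member of $\mathcal L\cup\{V\}$ containing it is both $P$ and $P'$.

For the second claim, the union has at most $c+\sigma$ boundary edges in the skeleton. Apply (F1). □

For each edge $uv$ of each skeleton, count the members of $\mathcal L$ containing both ends, say $x$. Find the members of depth $x+1$ containing $u$ and $v$. If both exist, evaluate their union. This finds every linked pair, and list ranking orders the children of each ring node.

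**Proof of Theorem 1.1:** This section uses $O(1)$ rounds and $nb^{O(1)}$ work, besides $O(1)$ batches of evaluations. Combine it with Theorem 5.3 and Lemma 6.1.

In the fast setting there are $O(1)$ rounds and $O(1)$ batches in all, and $\log_bn=O(1)$. Choose $\delta$ so that $nb^{O(1)}\le\min\{n^{1+\epsilon},n^2\}$. The two alternatives in Lemma 3.4 give (a) and (b).

In the lean setting there are $O(\log\log n)$ rounds and batches. Each batch costs $O(m\log^{3/2}n/\log\log n)+\tilde O(n)$, which gives (c). □

## 8 Approximately Minimum Cuts

Sections 3 and 4 hold for every constant $\kappa$. When we can afford to write down every cut, no pruning is needed. The sizes in Corollary 4.8 never decrease, so we never have to pass through a cut that is too large.

**Proof of Theorem 1.2:** Compute $\lambda$ by Theorem 1.1. Apply Lemma 3.2 with $\kappa=\lceil\alpha\rceil+1$, and use $\lambda$ to select the sample size that gives a good skeleton $H$. Put $k=\alpha(c+\sigma)\le\kappa c$. Every cut of value at most $\alpha\lambda$ is a cut of $H$ with at most $k$ edges. Conversely, every such cut of $H$ has value at most $(1+1/\rho)\alpha\lambda$. So there are at most $N$ nonempty ones.

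Run Shrink with $L=(bc)^{a_0}$ at every level. There are $O(\log_bn)$ levels. Start from $\mathcal K=\{\emptyset\}$. In each step, add every cut $K\triangle D$ with at most $k$ edges, where $K\in\mathcal K$ and $D$ is the boundary of a local set of the current level. Then remove duplicates. By Corollary 4.8 we end with all cuts of $H$ that have at most $k$ edges.

To find the pairs for a given $K$, first try the $L^{O(1)}$ boundaries that share an edge with it. Then try all boundaries with $|D|\le k-|K|$, which form a prefix of the list sorted by size. A disjoint pair of the second kind yields one of the at most $N$ cuts. Each cut arises from $L^{O(1)}$ disjoint pairs, since it contains $D$ and the choice of $D$ determines $K$. A step thus examines $(N+1)L^{O(1)}$ pairs and takes $O(1)$ rounds.

Finally, convert and evaluate the cuts by Lemmas 3.3 and 3.4, and report those of value at most $\alpha\lambda$. After $\lambda$ is known, the total cost is $O(\log_bn)$ rounds and $O(m\log_bn\sqrt{\log n})+(n+N)b^{O(1)}$ work. The lean setting gives the sequential bound, and the fast setting gives the parallel one. □

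## 9 Conclusions

All minimum cuts can be found in optimal time on an EREW PRAM, and with optimal work when the graph is dense. Two gaps remain for sparser graphs. One is the choice between the $n^{1+\epsilon}$ term in the work and the $\log\log n$ factor in the time. The other is the factor $\sqrt{\log n}$, which comes only from integer sorting in Lemma 3.4. Can $O(\log n)$ time and $O(m)$ work be achieved together at every density, as they can for minimum spanning trees?

Our algorithms are Monte Carlo. We do not know how to certify their answers within the same bounds, or how to remove the randomness. It is also natural to ask for which $\alpha$ the count $N$ in Theorem 1.2 can be replaced by the exact number of cuts reported.
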